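# Interpolation and its price in strategic fragments of stit logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strategic fragment of stit logic speaks about what agents are able to do, and not about what they in fact do. This paper asks whether the fragment can express the interpolants of its own valid implications, and what must be added when it cannot. We work with $n$ jointly independent agents and historical necessity. For every family of coalitions, we determine whether the language of their abilities has Craig interpolation. If all individuals are present, it does exactly when the omitted coalitions form a proper simple game. Uniform Lyndon interpolation then holds too.

For $n\ge 3$, the least number of unary, state-independent, monotonic modalities besides necessity in a language that expresses individual abilities and has interpolation is exactly $2^{n-1}-1$. Without monotonicity it is asymptotic to $2^n/\sqrt{2\pi n}$. We also show that individual stit operators supply no missing interpolant for the individual fragment, find the complexity of interpolant existence, and extend the classification to fragments of Coalition Logic containing the empty coalition.

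## 1 Introduction

Stit theory [2] analyses agency by means of the modality $[stit]_i\phi$, "agent $i$ sees to it that $\phi$". Ability is then expressed by $\Diamond[stit]_i\phi$. Khaitovich [6] proposed to take this combination as a primitive monotonic modality $[i]$, to drop $[stit]_i$, and to interpret the resulting *strategic fragment* on neighbourhood frames.

Interpolation tests whether such a fragment is self-sufficient. If one statement about abilities entails another, there should be an intermediate statement about abilities which uses only their common variables. Consider the valid implication

$$[1]p_1\land[2]p_2\land\Box(p_1\land p_2\to r)\;\to\;\big([3]q_1\land[4]q_2\to\Diamond(r\land q_1\land q_2)\big).\tag{1}$$

It holds because agents 1 and 2 can jointly ensure $r$, but the fragment has no modality for that pair. Adding one creates new implications, which need interpolants of their own. So which coalitions have to be added? Could a few well-chosen modalities of another kind do the same job?

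The closest earlier work is due to Olkhovikov [10]. He proved that, in classical stit logic, all valid implications whose two sides mention disjoint sets of agents have interpolants iff there are at most three agents. The threshold three, and the idea of opposing two pairs of agents as in (1), are his. For Pauly's Coalition Logic [12] with all coalitions present, interpolation is known to hold; see Pattinson and Schröder [11]. The repair of interpolation by extending a modal language was studied in other settings by ten Cate [3]. To our knowledge, neither arbitrary families of coalitions nor the cost of a repair for logics of ability have been considered.

In the paper, we classify all coalition families (Theorem 3.3). We then count the modalities needed for a repair, allowing arbitrary unary modalities with state-independent neighbourhoods (Theorem 3.7). In the monotonic case the number is $2^{n-1}-1$. This explains the threshold, since $n\ge 2^{n-1}-1$ only for $n\le3$. At the end of the paper we treat interpolants in classical stit logic, the complexity of interpolant existence, and Coalition Logic.

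## 2 Basic theory of ability

Let $Ags=\{1,\dots,n\}$ with $n\ge1$, and write $\overline S=Ags\setminus S$. A *coalition family* is a set $\mathcal G\subseteq 2^{Ags}$ with $\emptyset\in\mathcal G$. Its language $\mathbf L_{\mathcal G}$ is

$$\phi::=p\mid\bot\mid\neg\phi\mid\phi\lor\phi\mid[G]\phi\qquad(G\in\mathcal G).$$

We put $\langle G\rangle=\neg[G]\neg$, $\Box=[\emptyset]$, $\Diamond=\langle\emptyset\rangle$ and $[i]=[\{i\}]$. The family $\mathcal I$ consists of $\emptyset$ and all singletons. The classical language $\mathbf L_{cstit}$ has the modalities $\Box$ and $[stit]_i$.

**Definition 2.1 (Stit models).** A *stit frame* is a non-empty set $W$ with a partition $Choice_i$ for each agent, such that $\bigcap_iX_i\ne\emptyset$ whenever $X_i\in Choice_i$ for all $i$. A *$G$-cell* is a set $\bigcap_{i\in G}X_i$ with $X_i\in Choice_i$. Empty intersections are understood as $W$.

A *stit model* adds a valuation $V$. We write $\|\phi\|$ for the truth set of $\phi$. The formula $[G]\phi$ is true iff some $G$-cell is included in $\|\phi\|$. The formula $[stit]_i\phi$ is true at $w$ iff the $\{i\}$-cell containing $w$ is included in $\|\phi\|$.

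These models are the one-moment slices of branching time models. *Valid* will mean true everywhere in all of them.

**Definition 2.2 (Neighbourhood models).** A *$\mathcal G$-frame* is a tuple $\langle W,(N_G)_{G\in\mathcal G}\rangle$, where each $N_G\subseteq2^W$ is closed under supersets and $N_\emptyset=\{W\}$. For all $k\ge0$, pairwise disjoint $G_1,\dots,G_k\in\mathcal G$ and $X_j\in N_{G_j}$, we require:

- (ind) $\bigcap_jX_j\ne\emptyset$;
- (sup) $\bigcap_jX_j\in N_H$ whenever $\bigcup_jG_j\subseteq H\in\mathcal G$.

A *$\mathcal G$-model* adds a valuation, and $[G]\phi$ is true iff $\|\phi\|\in N_G$.

Every stit model is a $\mathcal G$-model, with $N_G$ consisting of the supersets of $G$-cells. The language $\mathbf L_{\mathcal I}$ is the fragment of [6], whose further operator $[\exists_i]$ is equivalent to $\Box$. In [6] the frame condition of independence is displayed for two agents, while the axiom (Ind) concerns all $n$. We follow the axiom, which expresses the usual stit condition.

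A formula $[G]\phi$ is true everywhere or nowhere. Splitting cases on modal subformulas therefore gives a *normal form*: every formula is equivalent to a Boolean combination of its variables and of formulas $[G]\gamma$, with $\gamma$ propositional in these variables. In particular, finitely many variables yield finitely many formulas up to equivalence.

**Definition 2.3 (Links and morphisms).** A *link* between two $\mathcal G$-frames is a relation $Z\subseteq W\times W'$ such that, for all $G\in\mathcal G$,

$$X\in N_G\Rightarrow Z[X]\in N'_G,\qquad Y\in N'_G\Rightarrow Z^{-1}[Y]\in N_G.$$

A *morphism* is a map $f:W\to W'$ such that $Y\in N'_G\Leftrightarrow f^{-1}[Y]\in N_G$ for all $G$ and $Y$.

These are the usual bisimulations and bounded morphisms of monotonic modal logic [4]. The case $G=\emptyset$ shows that links are total on both sides and that morphisms are onto. The graph of a morphism is a link, and so is the converse of a link.

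Let $\Sigma$ be a finite set of literals. A *$\Sigma$-formula* is built from $\Sigma\cup\{\top,\bot\}$ by $\land,\lor,[G],\langle G\rangle$. For two models $M,M'$, let $Z_\Sigma$ consist of the pairs $(u,u')$ such that every literal of $\Sigma$ true at $u$ is true at $u'$.

**Lemma 2.4 (Preservation).**

(i) *If $Z\subseteq Z_\Sigma$ is a link and $(w,w')\in Z$, then every $\Sigma$-formula true at $w$ is true at $w'$.*

(ii) *If every $\Sigma$-formula true at $w$ is true at $w'$, then $Z_\Sigma$ is a link containing $(w,w')$.*

*Proof.* (i) Use induction. The hypothesis for $\chi$ gives $Z[\|\chi\|]\subseteq\|\chi\|'$ and $Z^{-1}[\|\neg\chi\|']\subseteq\|\neg\chi\|$. The first inclusion handles $[G]\chi$, and the second handles $\langle G\rangle\chi$.

(ii) Clearly $(w,w')\in Z_\Sigma$. For $X\in N_G$ and $Y\in N'_G$, put

$$\gamma=\bigvee_{u\in X}\bigwedge\{\ell\in\Sigma: u\models\ell\},\qquad \delta=\bigwedge_{u'\in Y}\bigvee\{\ell\in\Sigma:u'\not\models\ell\},$$

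omitting repetitions. Since $[G]\gamma$ is true in $M$, it is true in $M'$, and $\|\gamma\|'=Z_\Sigma[X]$. Since $\langle G\rangle\delta$ is false in $M'$, it is false in $M$, and $\|\neg\delta\|=Z_\Sigma^{-1}[Y]$. ∎

For a finite set $P$ of variables, let $f$ send each state of $M$ to its valuation on $P$. Declare $Y$ a $G$-neighbourhood in the image iff $f^{-1}[Y]\in N_G$. This gives a $\mathcal G$-model $M/P$. The map $f$ is a morphism, so it preserves the truth values of all formulas over $P$.

The next lemma is an easy variant of the representation of effectivity functions by games [12]. Its construction will be used again.

**Lemma 2.5 (Representation).** *Every $\mathcal G$-model $M$ is the image of a stit model $M^s$ under a morphism respecting the valuation. Hence stit models and $\mathcal G$-models validate the same $\mathbf L_{\mathcal G}$-formulas.*

*Proof.* An action of $i$ is either a *proposal* $(G,X)$, with $i\in G\in\mathcal G$ and $X\in N_G$, or the *pass* $(\emptyset,W)$. A profile $a=(a_1,\dots,a_n)$ *adopts* a proposal $(G,X)$ if all members of $G$ choose it. Distinct adopted proposals have disjoint coalitions. By (ind), the intersection $out(a)$ of the adopted sets is non-empty.

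The states of $M^s$ are the pairs $(a,u)$ with $u\in out(a)$. The partition $Choice_i$ groups them by $a_i$, so agents are independent. Put $h(a,u)=u$ and pull the valuation back along $h$.

If $Y\in N_H$, the cell in which all members of $H$ choose $(H,Y)$ is included in $h^{-1}[Y]$. Conversely, let an $H$-cell be included in $h^{-1}[Y]$. Complete its actions by passes to a profile $a$. Then $out(a)\subseteq Y$. All adopted coalitions lie inside $H$, so $out(a)\in N_H$ by (sup). Thus $Y\in N_H$. ∎

**Definition 2.6 (Interpolation).** Let $lit(\phi)$ be the set of literals in the negation normal form of $\phi$. A *$\Sigma$-interpolant* for $\phi\to\psi$ is a $\Sigma$-formula $\theta$ such that $\phi\to\theta$ and $\theta\to\psi$ are valid. It is a *Craig interpolant* if $\Sigma$ consists of all literals in the common variables of $\phi$ and $\psi$. It is a *Lyndon interpolant* if $\Sigma=lit(\phi)\cap lit(\psi)$.

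A language has Craig (Lyndon) interpolation if all its valid implications have such interpolants. It has *uniform Lyndon interpolation* [8] if for all $\phi$ and $\Sigma\subseteq lit(\phi)$, a single formula is a $\Sigma$-interpolant for every valid $\phi\to\psi$ with $lit(\phi)\cap lit(\psi)\subseteq\Sigma$.

The following criterion is of a standard kind; compare [5].

**Lemma 2.7 (Criterion).** *An implication $\phi\to\psi$ has no $\Sigma$-interpolant iff there are $\mathcal G$-models with $M,w\models\phi$ and $M',w'\not\models\psi$ such that $Z_\Sigma$ is a link containing $(w,w')$.*

*Proof.* Right to left is Lemma 2.4(i). For the converse, form for each pointed model of $\phi$ the conjunction of the $\Sigma$-formulas true in it. Let $\theta$ be the disjunction of these conjunctions. Up to equivalence it is a finite $\Sigma$-formula, and $\phi\to\theta$ is valid. So $\theta\land\neg\psi$ holds at some $M',w'$. Take a pointed model of $\phi$ whose disjunct is true there, and apply Lemma 2.4(ii). ∎

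## 3 Interpolation in stit logic: strategic case

### 3.1 Coalition families with interpolation

Call $S\subseteq Ags$ *tiled* if it is a union of pairwise disjoint members of $\mathcal G$.

**Definition 3.1 (Separating families).** A family $\mathcal G$ is *separating* if the following hold for all disjoint tiled sets $S,T$.

- (S1) If $S\cup T\subseteq H\in\mathcal G$, then $S\subseteq K\subseteq H\setminus T$ for some $K\in\mathcal G$.
- (S2) Some $K\in\mathcal G$ includes one of $S,T$ and is disjoint from the other.

We amalgamate two frames on a link between them, following the method of bisimulation products [9, 4]. Condition (S2) will keep agents independent, and (S1) will prevent new abilities from appearing on either side.

**Lemma 3.2 (Amalgamation).** *If $\mathcal G$ is separating, then every link $Z$ between $\mathcal G$-frames is the domain of a $\mathcal G$-frame for which both projections are morphisms.*

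*Proof.* For tiled $S$, let $J_S$ consist of the sets $\bigcap_jX_j$, where $S$ is the disjoint union of $G_1,\dots,G_k\in\mathcal G$ and $X_j\in N_{G_j}$. Define $J'_S$ likewise in the second frame. In either frame:

(a) all members of $J_S$ are non-empty;

(b) if $X\in J_S$, $Y\in J_T$ and $S\cap T=\emptyset$, then $X\cap Y\in J_{S\cup T}$;

(c) if $S\subseteq H\in\mathcal G$, then $J_S\subseteq N_H\subseteq J_H$.

Write $X\otimes Y=Z\cap(X\times Y)$. The second projection of this set is $Z[X]\cap Y$. Let $N^Z_H$ consist of the supersets in $Z$ of the sets

$$X\otimes Y,\qquad X\in J_S,\quad Y\in J'_T,\quad S,T\text{ disjoint and tiled},\tag{2}$$

for which $S\cup T\subseteq H$. Then $N^Z_\emptyset=\{Z\}$.

By (b), an intersection of neighbourhoods of pairwise disjoint coalitions includes a set (2) with $S\cup T$ inside the union of those coalitions. This proves (sup), and reduces (ind) to the non-emptiness of all sets (2).

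For such a set, by (S2) and symmetry we may assume that $S\subseteq K\subseteq\overline T$ for some $K\in\mathcal G$. Then $X\in N_K$, so $Z[X]\in N'_K$. Hence $Z[X]\cap Y\in J'_{K\cup T}$, and this set is non-empty by (a).

It remains to check the projections. By symmetry, consider the second. The preimage of $Y_0\subseteq W'$ is $W\otimes Y_0$. If $Y_0\in N'_H$, this belongs to $N^Z_H$: take $S=\emptyset$ and $T=H$. Conversely, suppose it includes a set (2) with $S\cup T\subseteq H$. Take $K$ from (S1). As before,

$$Z[X]\cap Y\in J'_{K\cup T}\subseteq N'_H.$$

Since $Z[X]\cap Y\subseteq Y_0$, we obtain $Y_0\in N'_H$. ∎

All our counterexamples use one kind of frame. Let $B\supseteq Ags$ be finite. The *voting frame over $B$* has the subsets $Y\subseteq B$ as states. Agent $i$ has two cells, $\{Y:i\in Y\}$ and $\{Y:i\notin Y\}$. An *upset* is a set of states closed under supersets.

Let $M_U$ be the model in which $V(r)$ is the upset $U$. A $K$-cell is an interval from some $L\subseteq K$ to $L\cup(B\setminus K)$. Hence

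$$M_U\models[K]r\Leftrightarrow K\in U,\qquad M_U\models[K]\neg r\Leftrightarrow B\setminus K\notin U.$$

The normal form now gives the following fact.

> (vote) If two upsets $U,U'$ agree on the membership of $K$ and of $B\setminus K$ for all $K\in\mathcal G$, then $M_U$ and $M_{U'}$ agree at the state $B$ on all $\mathbf L_{\mathcal G}$-formulas in $r$.

**Theorem 3.3 (Classification).** *For every coalition family $\mathcal G$, the following are equivalent.*

(i) *$\mathcal G$ is separating.*

(ii) *$\mathbf L_{\mathcal G}$ has uniform Lyndon interpolation.*

(iii) *$\mathbf L_{\mathcal G}$ has Craig interpolation.*

(iv) *Every valid implication of $\mathbf L_{\mathcal G}$ with one common variable has a Craig interpolant in $\mathbf L_{\mathcal G}$.*

*Proof.* (i) ⇒ (ii). Suppose $\phi\to\psi$ has no Lyndon interpolant. Put $\Sigma=lit(\phi)\cap lit(\psi)$ and take $M,w$ and $M',w'$ from Lemma 2.7. Turn $Z_\Sigma$ into a frame by Lemma 3.2. Choose a valuation such that, at each $(u,u')$:

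- every literal of $lit(\phi)$ true at $u$ is true;
- every literal of $lit(\psi)$ false at $u'$ is false.

A conflict would require a literal of $\Sigma$ true at $u$ and false at $u'$, which is excluded. Apply Lemma 2.4(i) to the converse of the first projection and to the second projection. It shows that $\phi$ is true and $\psi$ is false at $(w,w')$. By Lemma 2.5, $\phi\to\psi$ is not valid.

Thus Lyndon interpolation holds. For uniformity, take the conjunction of the finitely many non-equivalent $\Sigma$-formulas implied by $\phi$. It implies each of the relevant Lyndon interpolants.

(ii) ⇒ (iii) ⇒ (iv) is immediate.

(iv) ⇒ (i). Suppose $S,T$ violate (S1) or (S2). Let $G_1,\dots,G_k$ tile $S$, let $G'_1,\dots,G'_l$ tile $T$, and put $B=Ags\cup\{0\}$. If (S1) fails, let $H$ be the coalition for which it fails. Otherwise put $H=B$ and read $[H]$ as $\Diamond$. Define

$$\alpha=\bigwedge_j[G_j]p_j\land\Box\Big(\bigwedge_jp_j\to r\Big),\qquad
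\beta=\Big(\bigwedge_j[G'_j]q_j\Big)\to[H]\Big(r\land\bigwedge_jq_j\Big).$$

The implication $\alpha\to\beta$ is valid, by (sup) in the first case and by (ind) in the second. On the voting frame over $B$, consider the upsets

$$U=\{Y:S\subseteq Y\},\qquad U'=\{Y\in U:Y\not\subseteq H\setminus T\}.$$

They differ exactly on the sets $Y$ with $S\subseteq Y\subseteq H\setminus T$. No $K\in\mathcal G$ is such a set, by the choice of $S,T,H$. Nor is $B\setminus K$. In the first case this is because $0\notin H$. In the second, $K$ would include $T$ and be disjoint from $S$. So (vote) applies.

Expand $M_U$ by $V(p_j)=\{Y:G_j\subseteq Y\}$. Then $\alpha$ is true. Expand $M_{U'}$ by $V(q_j)=\{Y:G'_j\cap Y=\emptyset\}$. Then every $[G'_j]q_j$ is true, while $r\land\bigwedge_jq_j$ is false at every state $Y\subseteq H$. In the first case each $H$-cell contains such a state, and in the second all states are of this kind. So $\beta$ is false.

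An interpolant would be true in $M_U$ and false in $M_{U'}$, contrary to (vote). ∎

A *proper simple game* is a family of coalitions which is closed under supersets and in which any two members intersect. We allow the empty family.

**Corollary 3.4 (Languages with all individuals).** *Let $\mathcal I\subseteq\mathcal G$.*

(i) *$\mathbf L_{\mathcal G}$ has Craig interpolation iff $2^{Ags}\setminus\mathcal G$ is a proper simple game. Equivalently, $\mathcal G$ is closed under subsets and contains $S$ or $\overline S$ for every $S$.*

(ii) *For $k\ge1$, the language of all coalitions of size at most $k$ has Craig interpolation iff $n\le2k+1$. In particular, $\mathbf L_{\mathcal I}$ has it iff $n\le3$.*

(iii) *For $n\ge3$, the minimal separating families including $\mathcal I$ are those closed under subsets and containing exactly one of each pair $S,\overline S$. Each has $2^{n-1}-1$ non-empty members.*

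*Proof.* All sets are tiled. Taking $T=H\setminus S$ in (S1) gives closure under subsets. Taking $T=\overline S$ in (S2) gives the other condition. Conversely, these conditions let us take $K=S$ in (S1), and $K=S$ or $K=\overline S$ in (S2). This proves (i), and (ii) follows.

For (iii), suppose a separating $\mathcal G$ contains both $S$ and $\overline S$. We may assume $|S|\ge2$. Let $H$ be a maximal member of $\mathcal G$ including $S$. Then $\overline H\subseteq\overline S$, so $\overline H\in\mathcal G$. By (i), $\mathcal G\setminus\{H\}$ is still separating, and it includes $\mathcal I$. If instead $\mathcal G$ has exactly one member of each pair, nothing can be removed. ∎

For four agents there are eight minimal repairs: each adds one side of each of the three divisions of the agents into two pairs. Adding a coalition can also destroy interpolation. For three agents, $\mathbf L_{\mathcal I}$ has it and $\mathbf L_{\mathcal I\cup\{Ags\}}$ does not.

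### 3.2 The price of interpolation

We now allow extensions which need not be given by coalitions. The families

$$\mathcal G_i=2^{Ags\setminus\{i\}}\cup\{\{i\}\}$$

will be useful. They are separating by Corollary 3.4.

**Proposition 3.5 (No least repair).** *For $n\ge4$, no Craig interpolant of (1) is expressible in both $\mathbf L_{\mathcal G_1}$ and $\mathbf L_{\mathcal G_3}$. Hence no extension of $\mathbf L_{\mathcal I}$ with Craig interpolation is least in expressive power.*

*Proof.* Suppose $\theta(r)$ is such an interpolant. Substituting $\bot$ for other variables, we may assume that both expressions of it use only $r$. On the voting frame over $B=Ags\cup\{0\}$, put

$$U_0=\{Y:0\in Y\},\quad U_1=U_0\cup\{Y:1,2\in Y\},\quad U_2=\{Y\in U_0:3\in Y\text{ or }4\in Y\}.$$

Expand the models as in Theorem 3.3. The antecedent of (1) becomes true in $M_{U_1}$, and its consequent becomes false in $M_{U_2}$. So $\theta$ is true in the former and false in the latter.

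No member of $\mathcal G_1$ includes $\{1,2\}$, so by (vote) $\theta$ is true at $M_{U_0},B$. No member of $\mathcal G_3$ includes $\{3,4\}$, so by (vote) it is false there. ∎

**Definition 3.6 (One-shot modalities).** A *one-shot modality* $O$ assigns to each stit frame $F$ an arbitrary family $O^F\subseteq2^W$. The formula $O\phi$ is true at a state iff $\|\phi\|\in O^F$. The modality is *monotonic* if each $O^F$ is closed under supersets.

Thus we keep the requirement of [6] that neighbourhoods do not depend on the state, and assume nothing about how they are defined. Let $\mu(n)$ be the least number of monotonic one-shot modalities which, with $\Box$ and the Boolean connectives, form a language that expresses every $[i]$ and has Craig interpolation. Define $\mu^*(n)$ in the same way without monotonicity.

**Theorem 3.7 (Number of modalities).** *We have*

$$\mu(n)=2^{n-1}-1\quad(n\ge3),\qquad\mu^*(n)=(1+o(1))\frac{2^n}{\sqrt{2\pi n}}.$$

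*Both lower bounds already hold for the number of distinct modalities, other than $\Box$, in any Craig interpolant of a single valid $\mathbf L_{\mathcal I}$-implication with $O(n)$ symbols.*

*Proof.* With $i$ ranging over $Ags$, put

$$\alpha_n=\bigwedge_i\big((\Box s_i\lor\Box\neg s_i)\land[i]p_i\big)\land\Box\Big(\bigwedge_i(s_i\to p_i)\to r\Big),$$

$$\beta_n=\Big(\bigwedge_i[i]q_i\Big)\to\Diamond\Big(r\land\bigwedge_i(s_i\lor q_i)\Big).$$

To see that $\alpha_n\to\beta_n$ is valid, let agent $i$ ensure $p_i$ if $\Box s_i$ holds and $q_i$ otherwise, and use independence.

Let $\theta(r,s_1,\dots,s_n)$ be an interpolant using $\Box$ and the one-shot modalities $O_1,\dots,O_m$. Let $F$ be the voting frame over $Ags$, with domain $W=2^{Ags}$. For an upset $U\ne\emptyset,W$ and $S\subseteq Ags$, let $M_{U,S}$ expand $M_U$ by making $s_i$ true everywhere if $i\in S$, and nowhere otherwise.

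If $S\in U$, the valuation $V(p_i)=\{Y:i\in Y\}$ makes $\alpha_n$ true. If $S\notin U$, the valuation $V(q_i)=\{Y:i\notin Y\}$ makes $\beta_n$ false, since no subset of $S$ belongs to $U$. Therefore

$$\theta\text{ is true everywhere in }M_{U,S}\text{ if }S\in U,\text{ and nowhere otherwise.}\tag{3}$$

Associate with $U$ a code $c(U)\in\{0,1\}^{2m}$. For each $t\le m$, one bit is 1 iff $U\in O_t^F$, and another is 1 iff $W\setminus U\notin O_t^F$.

We claim that $c$ is injective. Suppose $c(U)=c(U')$ and fix $S$. By induction, the truth sets of each subformula of $\theta$ in $M_{U,S}$ and $M_{U',S}$ form one of the pairs

$$(\emptyset,\emptyset),\quad(W,W),\quad(U,U'),\quad(W\setminus U,\,W\setminus U').$$

Indeed, this list is closed under the Boolean operations and $\Box$. Each $O_t$ treats the two components alike: for the first two pairs because the frame is the same, and for the others because the codes agree. By (3), $S\in U$ iff $S\in U'$. As $S$ was arbitrary, $U=U'$.

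*Monotonic case.* Here $U\subseteq U'$ implies $c(U)\le c(U')$ in every coordinate. List the subsets of $Ags$ in order of non-increasing size. The non-empty proper initial segments form a chain of $2^n-1$ upsets. The number of ones in the code strictly increases along this chain. Hence $2m\ge2^n-2$. Corollary 3.4(iii) gives the matching upper bound.

*General case.* Let $D(n)$ be the number of upsets of $2^{Ags}$. Injectivity gives $4^m\ge D(n)-2$.

For the upper bound, note that for any set $X$ of states of a stit frame, $\{G\subseteq Ags\setminus\{n\}:X\in N_G\}$ is one of $D(n-1)$ upsets. Give these distinct binary names of length $b=\lceil\log_2D(n-1)\rceil$. Let $O_t$ hold of $X$ iff the $t$-th bit of the corresponding name is 1. The formulas $O_tp$ and the formulas $[G]p$ with $n\notin G$ are Boolean combinations of one another. So $O_1,\dots,O_b,[n]$ give a language equivalent to $\mathbf L_{\mathcal G_n}$, which has interpolation. Thus

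$$\tfrac12\log_2(D(n)-2)\le\mu^*(n)\le\lceil\log_2D(n-1)\rceil+1.$$

Kleitman [7] proved that $\log_2D(n)=(1+o(1))\binom n{\lfloor n/2\rfloor}$. By Stirling's formula, both bounds are asymptotic to $2^n/\sqrt{2\pi n}$. ∎

### 3.3 Interpolants for a given implication

One might expect some interpolants to be missing only because $[stit]_i$ was removed from the language. This never happens.

**Theorem 3.8 (Classical and strategic interpolants).** *For every $n$, an implication between $\mathbf L_{\mathcal I}$-formulas has a Craig interpolant in $\mathbf L_{cstit}$ iff it has one in $\mathbf L_{\mathcal I}$.*

*Proof.* Right to left, replace $[i]$ by $\Diamond[stit]_i$. For the converse, suppose $\phi\to\psi$ has no Craig interpolant in $\mathbf L_{\mathcal I}$, and let $P$ be its set of common variables. Take $M,w$ and $M',w'$ from Lemma 2.7. They agree on all $\mathbf L_{\mathcal I}$-formulas over $P$. Hence $M/P$ and $M'/P$ are the same model $C$, and $w,w'$ have the same image in it.

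Let $f:M\to C$ be the quotient map. For the family $\mathcal I$, a state of $M^s$ has the form $((G_j,X_j)_{j},u)$ with $u\in\bigcap_jX_j$. Define $f^s:M^s\to C^s$ by

$$f^s\big((G_j,X_j)_j,u\big)=\big((G_j,f[X_j])_j,f(u)\big).$$

This map respects $P$ and sends each cell of an agent into a cell of that agent.

It is onto: a state $((G_j,Y_j)_j,c)$ is the image of $((G_j,f^{-1}[Y_j])_j,u)$ for any $u$ with $f(u)=c$. If moreover $Y_i=f[X_i]$ for a given action $(G_i,X_i)$ of $i$, we can choose $u\in X_i$ and put that action in place $i$. So every cell is mapped onto a cell. Thus $f^s$ is a bounded morphism for $\Box$ and each $[stit]_i$, and it preserves the truth values of $\mathbf L_{cstit}$-formulas over $P$.

The same holds for $M'$. Consider the states over $w$ and $w'$ in which everybody passes. They have the same image in $C^s$, so they agree on all $\mathbf L_{cstit}$-formulas over $P$. By Lemma 2.5, the first satisfies $\phi$ and the second falsifies $\psi$. So no such formula is an interpolant. ∎

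Implication (1) is the counterexample of Theorem 3.3 for $\mathcal I$, $S=\{1,2\}$ and $T=\{3,4\}$. Theorem 3.8 therefore has the negative half of Olkhovikov's theorem as a special case.

When interpolation fails, one can still ask whether a particular implication has an interpolant. In some logics this is harder than validity [5]. For our languages its complexity is as follows.

**Theorem 3.9 (Interpolant existence).** *Given $n$ in unary, $\mathcal G$ as a list, and $\phi,\psi\in\mathbf L_{\mathcal G}$, deciding whether $\phi\to\psi$ has a Craig interpolant in $\mathbf L_{\mathcal G}$ is $\Pi^p_3$-complete. Hardness holds already for $\mathcal G=\mathcal I$ and valid implications. For fixed $n$ and $\mathcal G$, the problem for arbitrary implications is coNP-complete.*

*Proof.* See Appendix A. ∎

The proof also answers the question about satisfiability in $\mathbf L_{\mathcal I}$ raised in [6]. It is NP-complete for fixed $n$ and $\Sigma^p_3$-complete for unbounded $n$. Bounds of this kind for satisfiability in a stit fragment are not new: Schwarzentruber and Semmling [13] give a fragment which is NP-complete, and in $\Sigma_3^p$ for unboundedly many agents. Satisfiability in $\mathbf L_{cstit}$ is NEXPTIME-complete from two agents on [1].

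### 3.4 Fragments of Coalition Logic

In Coalition Logic [12], each state has its own game, whose outcomes are further states. A full profile of actions determines a single outcome, so $[Ags]$ becomes the dual of $[\emptyset]$. Only this last feature affects the classification.

**Theorem 3.10 (Coalition Logic).** *Let $\emptyset\in\mathcal G\subseteq2^{Ags}$. The $\mathbf L_{\mathcal G}$-fragment of Coalition Logic has Craig interpolation iff it has Lyndon interpolation iff $\mathcal G\setminus\{Ags\}$ is separating.*

*Proof.* See Appendix B. ∎

## 4 Conclusion and further research

We have determined which languages of coalitional ability with historical necessity have interpolation. The individual fragment has it, even in the uniform Lyndon form, for at most three agents. Beyond that there is no least repair, and every repair by one-shot modalities needs exponentially many of them. Among monotonic one-shot modalities, ordinary coalition operators are already optimal.

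Two questions remain open. The first is to describe all optimal monotonic repairs, since Theorem 3.7 fixes only their number of modalities. The second concerns the epistemic extensions suggested in [6]. Knowledge operators depend on the state, so neither our normal form nor the counting argument applies to them as it stands.

## Appendix

### A. Proof of Theorem 3.9

*Upper bound.* We describe a test for the absence of an interpolant. Put $\phi_0=\phi$ and $\phi_1=\neg\psi$. Let $P_e$ be the set of variables of $\phi_e$, and let $P=P_0\cap P_1$.

For each side $e\in\{0,1\}$, guess truth values for the subformulas $[G]\chi$ of $\phi_e$. For a subformula $\chi$ of $\phi_e$, let $\chi^\circ$ be the set of $P_e$-valuations which satisfy $\chi$ once its maximal modal subformulas are replaced by their guessed values. Define:

- $B_e$ as the set of $P_e$-valuations lying in $\chi^\circ$ for every $\Box\chi$ guessed true on side $e$;
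- $W_e$ as the set of members of $B_e$ that agree on $P$ with some member of $B_{1-e}$;
- $X^*$, for $X\subseteq W_e$, as the set of members of $W_{1-e}$ that agree on $P$ with some member of $X$.

Note that $W_e^*=W_{1-e}$ and $X^{***}=X^*$. Derive triples $(e,G,X)$ by three rules.

- (R1) Derive $(e,G,\chi^\circ\cap W_e)$ if $[G]\chi$ is guessed true on side $e$.
- (R2) From $k\ge0$ triples $(e,G_j,X_j)$ with pairwise disjoint $G_j\subseteq H\in\mathcal G$, derive $(e,H,W_e\cap\bigcap_jX_j)$.
- (R3) From $(e,G,X)$ derive $(1-e,G,X^*)$.

Call the guess *good* if the following hold.

(a) There are $w_0\in W_0\cap\phi_0^\circ$ and $w_1\in W_1\cap\phi_1^\circ$ agreeing on $P$.

(b) Derivable triples $(e,G_j,X_j)$ with pairwise disjoint non-empty $G_j$ always satisfy $\bigcap_jX_j\ne\emptyset$.

(c) If $[G]\chi$ is guessed false on side $e$ and $(e,G,X)$ is derivable, then $X\not\subseteq\chi^\circ$.

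We claim that a good guess exists iff there is no Craig interpolant.

Given a good guess, let $N^e_G$ consist of the supersets in $W_e$ of the sets $X$ with $(e,G,X)$ derivable. For $G=\emptyset$ the only derivable set is $W_e$. By (R2), (a) and (b), we obtain two $\mathcal G$-models with the natural valuations. By induction, each subformula $\chi$ of $\phi_e$ has truth set $\chi^\circ\cap W_e$; the modal step uses (R1) and (c). By (R3), agreement on $P$ is a link. So (a) and Lemma 2.7 show that there is no interpolant.

Conversely, take models $M_0,M_1$ from Lemma 2.7 and replace each $M_e$ by $M_e/P_e$, with domain $W'_e$. By Lemma 2.4, agreement on $P$ is still a link. Guess the actual truth values. Then $W'_e\subseteq B_e$, and since links are total, $W'_e\subseteq W_e$. By induction on derivations, $X\cap W'_e$ is a $G$-neighbourhood of $M_e$ whenever $(e,G,X)$ is derivable. The three rules use, respectively, the truth of the guess, (sup) and the link. Now (a) holds at the distinguished states, (b) follows from (ind), and (c) follows from the truth of the guess. This proves the claim.

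Next we bound the size of derivations. A derivation which never applies (R1) to a non-empty coalition yields only $W_0$ or $W_1$. It can be deleted from the premises of (R2) or, if it is the whole derivation, replaced by (R2) with $k=0$.

In the remaining case, all leaves have non-empty coalitions. These are pairwise disjoint, because coalitions only grow towards the root and the premises of (R2) have disjoint coalitions. So there are at most $n$ leaves and fewer than $n$ branching nodes. A non-branching stretch consists of applications of $*$ and enlargements of the coalition. These commute, enlargements can be merged, and $X^{***}=X^*$. So each stretch needs at most three steps, and $O(n)$ nodes suffice in total.

Represent a derivable set by such a derivation. Membership of a valuation in that set is in NP: guess one further valuation for each occurrence of $*$ and each test of membership in $W_e$. Conditions (b) and (c) thus say that for all objects of polynomial size there is a witness of polynomial size. Together with the initial guess, this puts the absence of an interpolant in $\Sigma_3^p$.

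For fixed $n$, there are only polynomially many such derivations, and (b) involves at most $n$ at a time. All witnesses can then be guessed at once, which gives NP.

*Lower bound.* Deciding the truth of $\exists\bar x\,\forall y_1\dots y_n\,\exists\bar z\,\gamma$, with $\gamma$ propositional and $n\ge4$, is $\Sigma^p_3$-complete. Put

$$\chi=\bigwedge_j(\Box x_j\lor\Box\neg x_j)\land\bigwedge_i([i]y_i\land[i]\neg y_i)\land\Box\gamma.$$

In a model of $\chi$, the values of $\bar x$ are constant, and by independence every assignment to $\bar y$ occurs. So the quantified formula is true. Conversely, if it is true, then $\chi$ is satisfiable on the voting frame over $Ags$: fix suitable values of $\bar x$, let $y_i$ record the vote of $i$, and choose $\bar z$ at each state to satisfy $\gamma$.

Write (1) as $\alpha\to\beta$, using variables not in $\chi$. The implication $\chi\land\alpha\to\beta$ is valid. If $\chi$ is unsatisfiable, $\bot$ is an interpolant.

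Otherwise, take the expanded models $M_U\models\alpha$ and $M_{U'}\not\models\beta$ from Theorem 3.3. Form the product of $M_U$ with a stit model of $\chi$, taking products of cells as cells. Both projections are morphisms. With the valuations pulled back, the product satisfies $\chi\land\alpha$, and a state over $B$ agrees with $M_{U'},B$ on all $\mathbf L_{\mathcal I}$-formulas in $r$. So there is no interpolant.

Finally, a formula $\phi$ is unsatisfiable iff $\phi\to\bot$ has an interpolant. For propositional $\phi$, this gives coNP-hardness for fixed $n$ and $\mathcal G$. Together with the upper bound and the formula $\chi$, it also gives the stated complexity of satisfiability. ∎

### B. Proof of Theorem 3.10

By [12], Coalition Logic is the logic of finite models in which every state $w$ carries a *playable effectivity function* $E_w$. This means that:

- each $E_w(G)\subseteq2^W$ is closed under supersets, contains $W$ and omits $\emptyset$;
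- $X\cap Y\in E_w(G\cup H)$ whenever $X\in E_w(G)$, $Y\in E_w(H)$ and $G\cap H=\emptyset$;
- $X\in E_w(Ags)$ whenever $W\setminus X\notin E_w(\emptyset)$.

The formula $[G]\chi$ holds at $w$ iff $\|\chi\|\in E_w(G)$.

As $W$ is finite, $E_w(\emptyset)$ has a least member $R(w)\neq\emptyset$, and $E_w(Ags)$ consists of the sets meeting $R(w)$. So $[Ags]$ can be replaced by $\langle\emptyset\rangle$ without changing literals. We may therefore assume $Ags\notin\mathcal G$.

We have $X\in E_w(G)$ iff $X\cap R(w)\in E_w(G)$. Restricting $E_w$ to $\mathcal G$ and to subsets of $R(w)$ gives a $\mathcal G$-frame $F_w$.

Conversely, every $\mathcal G$-frame on a set $R\subseteq W$ arises in this way. For $H\ne Ags$, let $E(H)$ consist of the supersets of members of $J_S$ with $S\subseteq H$ tiled. Let $E(Ags)$ consist of the sets meeting $R$. By facts (a)–(c) in Lemma 3.2, $E$ is playable and restricts to the given frame. So a model can be specified by assigning to each state $w$ a $\mathcal G$-frame $F_w$ on a subset of $W$.

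*Necessity.* Suppose $\mathcal G$ is not separating. The implication $\alpha\to\beta$ of Theorem 3.3 is valid in Coalition Logic, by (ind) and (sup) in $F_w$. The two voting models are models of Coalition Logic in which all $F_w$ coincide. So they again exclude a Craig interpolant.

*Sufficiency.* Let $\mathcal G$ be separating. Suppose $\phi\to\psi$ has modal depth $d$ and no Lyndon interpolant, and put $\Sigma=lit(\phi)\cap lit(\psi)$. Write $u\preceq_ku'$ if every $\Sigma$-formula of depth at most $k$ true at $u$ is true at $u'$. There are finitely many such formulas up to equivalence. The argument of Lemma 2.7 therefore gives finite models with $M,w\models\phi$, $M',w'\not\models\psi$ and $w\preceq_dw'$.

If $u\preceq_{k+1}u'$, then the restriction of $\preceq_k$ to $R(u)\times R(u')$ is a link between $F_u$ and $F_{u'}$. To see this, repeat the proof of Lemma 2.4(ii) with the $\Sigma$-formulas of depth at most $k$ in place of literals.

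Build a model on the triples $(u,u',k)$ with $k\le d$ and $u\preceq_ku'$. To $(u,u',k+1)$ assign the frame given by Lemma 3.2 for this link, placed on the triples with last coordinate $k$. To $(u,u',0)$ assign the one-point frame on itself. Choose the valuation as in Theorem 3.3, which is possible since $\preceq_k\;\subseteq Z_\Sigma$.

The projections of each amalgamated frame are morphisms. So induction on formulas, as in Lemma 2.4(i), gives two facts about formulas of depth at most $k$:

- every $lit(\phi)$-formula true at $u$ is true at $(u,u',k)$;
- every $lit(\psi)$-formula true at $(u,u',k)$ is true at $u'$.

Hence $\phi\to\psi$ fails at $(w,w',d)$ and is not valid. Thus Lyndon interpolation holds, and it implies Craig interpolation. ∎
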